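# A SHORT PROOF OF LOCAL CONVERGENCE FOR ANDERSON ACCELERATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Toth and Kelley proved that Anderson($m$) converges locally r-linearly for a smooth contraction if the coefficients have $\ell^1$ norm at most $M_\alpha$. We give a short proof of their theorem, with the same constants. The error is measured in the norm weighted by the Jacobian at the solution, and a single estimate both keeps the iterates near the solution and gives the rate. The map need only be differentiable at the fixed point, with derivative of norm less than one. Under the original hypotheses, the proof gives the rate $\hat c$ on a ball of radius proportional to $\hat c^m/M_\alpha$. This order is optimal for the class of iterations in the theorem, which includes nonminimizing coefficients, when $m\ge2$ and $M_\alpha\ge2$.

**Key words.** fixed point iteration, Anderson acceleration, local convergence, weighted norm

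**AMS subject classification.** 65H10

## 1. Introduction.

Anderson acceleration [1], known in quantum chemistry as DIIS [12], solves $u=G(u)$ by combining several recent values of $G$. On linear problems it is closely related to GMRES [15]. Write $F(u)=G(u)-u$ for the residual, fix a depth $m\ge0$, and let $m_k=\min(m,k)$. Starting from $u_0$, Anderson($m$) computes

$$u_{k+1}=\sum_{j=k-m_k}^{k}\alpha_j^k\,G(u_j),\qquad k=0,1,\dots, \tag{1.1}$$

where the coefficients minimize $\|\sum_j\alpha_j^kF(u_j)\|$ subject to $\sum_j\alpha_j^k=1$. Sums over $j$ always have the range in (1.1).

The basic convergence result is due to Toth and Kelley [14, Theorem 2.3]. Suppose that $G$ is a Lipschitz continuously differentiable contraction with constant $c$ near a fixed point $u^*$, and that the coefficients are bounded. Then for each $\hat c\in(c,1)$ the iteration converges with r-factor at most $\hat c$ from every $u_0$ close enough to $u^*$. The purpose of this paper is to simplify the proof. For the separate questions of faster rates and global convergence, see [6, 8, 13].

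The earlier proofs that we know are of two kinds. The original one expands $F(u_{k+1})$ about $u^*$. Before it can do so, it needs a separate chain of estimates, and a second smallness condition on $u_0$, to place $u_{k+1}$ where the expansion is valid.

The second kind introduces the point $\bar u_k=\sum_j\alpha_j^ku_j$ and the splitting

$$F(u_{k+1})=[G(u_{k+1})-G(\bar u_k)]+[G(\bar u_k)-u_{k+1}], \tag{1.2}$$

which appears in [14] for $m=1$. Chen and Kelley [4] used it to weaken the smoothness assumption and to show that the asymptotic r-factor is at most $c$; see also [2, 7, 9, 10]. The most compact version we know is that of Bian and Li [3, Theorems 2.7 and 2.10], who need differentiability only at $u^*$. They treat a safeguarded method for global contractions, and the safeguard brings the iterates near $u^*$. To obtain the local theorem from (1.2), one first shows that both $u_{k+1}$ and $\bar u_k$ are near $u^*$. One then bounds the first bracket by contractivity and the second by linearization.

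Both approaches thus estimate each step once for location and again for rate. We estimate it once. The quantity we bound is $F'(u^*)(u_{k+1}-u^*)$, which is affine in $u_{k+1}$, so it can be bounded before we know where $u_{k+1}$ lies. The location and the rate are both read off from that bound. There is no auxiliary point, no splitting, and no second smallness condition.

The ingredients are not new. The norm $\|F'(u^*)\,\cdot\,\|$ comes from the analysis of inexact Newton methods by Dembo, Eisenstat, and Steihaug [5]. It is mentioned in [14], but not used in the proof there. The induction on a geometric bound for the residuals is from [14], our identity (2.4) is implicit in [14, (2.17)], and our tolerance (2.5) is the case of equality in [14, (2.7)]. Our contribution is to bound the linearization error relative to the residual on a ball of the weighted norm, and to observe that the estimate for the rate then makes this ball invariant.

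Section 2 contains the proof and two corollaries. Section 3 examines the radius of convergence and the coefficient bound in a scalar example.

## 2. Convergence.

We work in $R^N$ with any norm, and use the induced norm for operators. The arguments apply unchanged in any real normed space. A sequence $\{w_k\}$ converges r-linearly to $w^*$ with r-factor at most $\hat c<1$ if $\|w_k-w^*\|=O(\hat c^k)$. We write

$$e=u-u^*,\qquad e_k=u_k-u^*,\qquad G^*=G'(u^*),\qquad J=F'(u^*)=G^*-I.$$

### 2.1. Linear problems.

The linear case shows what to estimate. If $G$ is affine, then $F(u)=Je$, and (1.1) gives

$$Je_{k+1}=G^*\sum_j\alpha_j^kF(u_j).$$

The right side has norm at most $\|G^*\|\,\|F(u_k)\|$, which is the argument of [14, Theorem 2.1]. For nonlinear $G$ the vectors $Je_{k+1}$ and $F(u_{k+1})$ differ. We will keep $Je_{k+1}$ on the left, so that the only correction comes from iterates that are already under control.

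### 2.2. Nonlinear problems.

As in [14], the theorem covers every iteration of the form (1.1) whose coefficients have the following properties.

**ASSUMPTION 2.1.** *There is $M_\alpha\ge1$ such that for every $k\ge0$,*

$$\sum_j\alpha_j^k=1,\qquad \Big\|\sum_j\alpha_j^kF(u_j)\Big\|\le\|F(u_k)\|,\qquad \sum_j|\alpha_j^k|\le M_\alpha .$$

Minimizing coefficients have the first two properties. The bound printed in [14, Assumption 2.1] omits the oldest coefficient. Because the coefficients sum to one, it implies ours with $2M_\alpha+1$ in place of $M_\alpha$.

**ASSUMPTION 2.2.** *$G$ is defined in a neighborhood of a fixed point $u^*$ and is Fréchet differentiable at $u^*$, with $\|G^*\|\le c<1$.*

This is the norm form of Ostrowski's condition for fixed point iteration [11, section 10.1]. It follows from the hypotheses of [14], since for a differentiable contraction with constant $c$,

$$\|G^*w\|=\lim_{t\downarrow0}\|G(u^*+tw)-G(u^*)\|/t\le c\|w\|.$$

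The next theorem therefore contains [14, Theorem 2.3].

**THEOREM 2.1.** *Let Assumption 2.2 hold and let $c<\hat c<1$. There is $\delta>0$, depending only on $G$, $c$, $\hat c$, $m$, and $M_\alpha$, such that every iteration (1.1) that satisfies Assumption 2.1 and has $\|e_0\|\le\delta$ remains in the domain of $G$ and obeys, for all $k\ge0$,*

$$\|F(u_k)\|\le\hat c^k\|F(u_0)\| \tag{2.1}$$

*and*

$$\|e_k\|\le\frac{1+c}{1-c}\,\hat c^k\|e_0\|. \tag{2.2}$$

*Proof.* Since $J=G^*-I$,

$$(1-c)\|e\|\le\|Je\|\le(1+c)\|e\|. \tag{2.3}$$

Let $\Delta(u)=Je-F(u)$. Applying $J$ to $G(u)-u^*=F(u)+e$ gives

$$J(G(u)-u^*)=G^*F(u)+\Delta(u). \tag{2.4}$$

Define $\eta\in(0,1)$ by

$$c+\eta M_\alpha\hat c^{-m}=(1-\eta)\hat c. \tag{2.5}$$

Differentiability says that $\Delta(u)=o(\|e\|)$, while $\|F(u)\|\ge(1-c)\|e\|-\|\Delta(u)\|$. Hence, on a sufficiently small neighborhood $\mathcal N=\{u:\|Je\|\le r\}$ of $u^*$, the map $G$ is defined and

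$$\|\Delta(u)\|\le\eta\|F(u)\|,\qquad\text{so that}\qquad(1-\eta)\|F(u)\|\le\|Je\|. \tag{2.6}$$

Take $\delta=r/(1+c)$, so that $u_0\in\mathcal N$. We show by induction that

$$\|Je_k\|\le\hat c^k\|Je_0\|\qquad\text{and}\qquad\|F(u_k)\|\le\hat c^k\|F(u_0)\|. \tag{2.7}$$

Both hold for $k=0$. If they hold up to index $k$, then $u_0,\dots,u_k\in\mathcal N$. By (1.1), (2.4), Assumption 2.1, and (2.6), and because $j\ge k-m$ in the sums,

$$\begin{aligned}\|Je_{k+1}\|&=\Big\|G^*\sum_j\alpha_j^kF(u_j)+\sum_j\alpha_j^k\Delta(u_j)\Big\|\\ &\le\big(c\,\hat c^k+\eta M_\alpha\hat c^{k-m}\big)\|F(u_0)\|=\hat c^{k+1}(1-\eta)\|F(u_0)\|.\end{aligned} \tag{2.8}$$

By (2.6) at $u_0$, the right side of (2.8) is at most $\hat c^{k+1}\|Je_0\|$. This is the first half of (2.7) for $k+1$, and it puts $u_{k+1}$ in $\mathcal N$. By (2.6) at $u_{k+1}$, the left side of (2.8) is at least $(1-\eta)\|F(u_{k+1})\|$. This gives the second half.

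Thus (2.7), and with it (2.1), holds for all $k$. Finally, (2.2) follows from (2.7) and (2.3). □

### 2.3. The radius and the asymptotic rate.

Removing the separate estimate for the location of $u_{k+1}$ also improves the dependence of $\delta$ on $m$ and $M_\alpha$. Set $\sigma=\hat c^m/M_\alpha\le1$. Then (2.5) gives

$$\eta=\frac{(\hat c-c)\,\sigma}{1+\hat c\,\sigma}.$$

**COROLLARY 2.2.** *In the setting of Theorem 2.1, suppose that on the ball $\|e\|\le\hat\rho$ the map $G$ is a contraction with constant $c$ and $G'$ is Lipschitz continuous with constant $\gamma>0$. Then one may take*

$$\delta=\frac{1-c}{1+c}\,\rho,\qquad\text{where}\quad\rho=\min\Big(\hat\rho,\ \frac{2(1-c)\eta}{\gamma}\Big).$$

*In particular, $\delta\ge C\sigma$ with $C>0$ independent of $m$ and $M_\alpha$.*

*Proof.* If $\|e\|\le\rho$, then $\|F(u)\|\ge\|e\|-\|G(u)-u^*\|\ge(1-c)\|e\|$, and so

$$\|\Delta(u)\|=\Big\|\int_0^1\big(G^*-G'(u^*+te)\big)e\,dt\Big\|\le\frac\gamma2\|e\|^2\le\eta(1-c)\|e\|\le\eta\|F(u)\|.$$

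By (2.3), we may therefore take $r=(1-c)\rho$ in the proof of Theorem 2.1. The last assertion follows from $\eta\ge(\hat c-c)\sigma/2$ and $\sigma\le1$. □

For comparison, condition [14, (2.7)] requires $\rho\le2(1-c)\eta/\gamma$, and the localization condition [14, (2.8)] further requires $\|e_0\|=O(\sigma\rho)$. For fixed $c>0$, $\hat c$, and $\gamma$, the radius obtained there is $O(\sigma^2)$.

The estimate (2.8) also recovers the asymptotic rate of Chen and Kelley [4].

**COROLLARY 2.3.** *Every iteration in Theorem 2.1 satisfies $\limsup_{k\to\infty}\|F(u_k)\|^{1/k}\le c$.*

*Proof.* Fix $q\in(c,1)$ and define $\eta$ by (2.5) with $q$ in place of $\hat c$. Since $u_k\to u^*$, there is $K$ such that (2.6) holds with this $\eta$ at every $u_k$ with $k\ge K$. Choose $C$ so that $\|F(u_k)\|\le Cq^k$ for $k\le K+m$. If this bound holds up to an index $k\ge K+m$, the computation in (2.8) gives

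$$(1-\eta)\|F(u_{k+1})\|\le\|Je_{k+1}\|\le(1-\eta)Cq^{k+1}.$$

So the bound holds for all $k$. Let $q\downarrow c$. □

## 3. Examples.

Both examples use the scalar map

$$G(u)=u/2+u^2,\qquad F(u)=-u/2+u^2,\qquad u^*=0,$$

with $u_0=t\in(0,1/8]$. The hypotheses of Corollary 2.2 hold with $\hat\rho=1/8$, $c=3/4$, and $\gamma=2$. Fix $\hat c\in(3/4,1)$. Inequality (2.2) then reads $|u_k|\le7\hat c^kt$.

### 3.1. The order of the radius.

Let $m\ge2$ and $M_\alpha\ge2$. Take plain steps $u_{k+1}=G(u_k)$ for every $k\ne m$, so that $u_0>u_1>\dots>u_m>0$. Since $F$ is strictly decreasing on $[0,1/8]$, there is $\theta\in(0,1)$ with

$$\theta F(u_0)-F(u_1)+(1-\theta)F(u_2)=0.$$

As $t\to0$ we have $u_1/t\to1/2$, $u_2/t\to1/4$, and $\theta\to1/3$. Using $G(u)=2u^2-F(u)$, we find

$$D\equiv\theta G(u_0)-G(u_1)+(1-\theta)G(u_2)=2\big(\theta u_0^2-u_1^2+(1-\theta)u_2^2\big)=t^2/4+o(t^2).$$

Hence $D\ge t^2/5$ for $t\le t_0$, where $t_0\in(0,1/8]$ is an absolute constant.

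At step $k=m$, start from the coefficients of the plain step and add $s(\theta,-1,1-\theta)$ to those with indices $0,1,2$, where $s=(M_\alpha-1)/2$. This changes neither the sum of the coefficients nor the combined residual, and the $\ell^1$ norm is at most $1+2s=M_\alpha$. So Assumption 2.1 holds, and

$$u_{m+1}=G(u_m)+sD\ge M_\alpha t^2/20.$$

If $140\sigma\le t_0$, the choice $t=140\sigma$ gives $u_{m+1}\ge7\hat c^mt$, which violates (2.2). Thus the order $\sigma$ in Corollary 2.2 cannot be improved as $\sigma\to0$. These coefficients are not minimizers, so the example leaves open whether exact minimization allows a larger radius.

### 3.2. The bound on the coefficients.

Now run Anderson(2) with exact minimization. Then $0<u_1<u_0$, and $u_2$ is the secant iterate

$$u_2=\frac{u_0u_1}{u_0+u_1-1/2}<0.$$

The three points are distinct, so the Vandermonde system

$$\sum_{j=0}^2\alpha_j=1,\qquad\sum_{j=0}^2\alpha_ju_j=\frac12,\qquad\sum_{j=0}^2\alpha_ju_j^2=\frac14$$

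has a solution. For these coefficients $\sum_j\alpha_jF(u_j)=0$, so they are among the minimizers. They give $u_3=1/2$, the other fixed point of $G$, however small $t$ is. The bound on the coefficients therefore cannot be dropped from a theorem that allows any choice of minimizer.

## 4. Conclusions.

The theorem of Toth and Kelley follows from the identity (2.4) and the single estimate (2.8). With bounded coefficients, the only property of $G$ that the proof uses is that its derivative at the fixed point exists and has norm less than one. For Lipschitz continuously differentiable contractions, the same argument improves the guaranteed radius from order $(\hat c^m/M_\alpha)^2$ to order $\hat c^m/M_\alpha$.

## REFERENCES

[1] D. G. Anderson, *Iterative procedures for nonlinear integral equations*, J. Assoc. Comput. Mach., 12 (1965), pp. 547–560.

[2] W. Bian, X. Chen, and C. T. Kelley, *Anderson acceleration for a class of nonsmooth fixed-point problems*, SIAM J. Sci. Comput., 43 (2021), pp. S1–S20.

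[3] W. Bian and Z. Li, *A nonmonotone globalization framework for Anderson acceleration for contractive and nonexpansive fixed point problems*, preprint, arXiv:2609.28950, 2026.

[4] X. Chen and C. T. Kelley, *Convergence of the EDIIS algorithm for nonlinear equations*, SIAM J. Sci. Comput., 41 (2019), pp. A365–A379.

[5] R. S. Dembo, S. C. Eisenstat, and T. Steihaug, *Inexact Newton methods*, SIAM J. Numer. Anal., 19 (1982), pp. 400–408.

[6] C. Evans, S. Pollock, L. G. Rebholz, and M. Xiao, *A proof that Anderson acceleration improves the convergence rate in linearly converging fixed-point methods (but not in those converging quadratically)*, SIAM J. Numer. Anal., 58 (2020), pp. 788–810.

[7] C. T. Kelley, *Numerical methods for nonlinear equations*, Acta Numer., 27 (2018), pp. 207–287.

[8] G. Lerman and T. Zhang, *When windowed Anderson acceleration converges faster*, preprint, arXiv:2610.30073, 2026.

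[9] Z. Li and W. Bian, *A smoothing Anderson acceleration algorithm for nonsmooth fixed point problems with linear convergence*, preprint, arXiv:2412.07317, 2024.

[10] Y. Ling, Z. Xiong, and J. Liang, *Convergence analysis of Anderson acceleration for nonlinear equations with Hölder continuous derivatives*, preprint, arXiv:2507.15322, 2025.

[11] J. M. Ortega and W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[12] P. Pulay, *Convergence acceleration of iterative sequences. The case of SCF iteration*, Chem. Phys. Lett., 73 (1980), pp. 393–398.

[13] T. Quartz, J. Liu, and H. De Sterck, *On the global convergence of Anderson acceleration*, preprint, arXiv:2612.02735, 2026.

[14] A. Toth and C. T. Kelley, *Convergence analysis for Anderson acceleration*, SIAM J. Numer. Anal., 53 (2015), pp. 805–819.

[15] H. F. Walker and P. Ni, *Anderson acceleration for fixed-point iterations*, SIAM J. Numer. Anal., 49 (2011), pp. 1715–1735.
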